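# Stability of Combinatorial Random Elements under Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=\sum_{i=1}^n\phi_{i\Pi(i)}$ with independent integrable random vectors $\phi_{ij}$ in a separable Banach space. The permutation $\Pi$ is independent of these vectors. It has a Gibbs distribution given by a bounded field and a sufficiently weak mean-field interaction of fixed order, possibly zero. Let $S'$ be the corresponding sum after the parameters have been changed, within this class, by $\varepsilon$ in supremum norm. We prove that

$$\mathbb E\,\Psi(S'-\mathbb E S')\ \le\ \mathbb E\,\Psi\big((1+C\varepsilon)(S-\mathbb E S)\big)$$

for every continuous convex $\Psi$. The constant $C$ depends only on the bound for the field and the order of the interaction. Consequently Dümbgen's symmetrization and decoupling inequalities hold for all these distributions. Under uniform integrability, every limit theorem for the centered sums persists whenever $\varepsilon\to0$, without contiguity. We also obtain a Berry–Esseen bound for deterministic real entries in this class, and a one-sided comparison for interactions of any strength.

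**Keywords:** combinatorial central limit theorem, contiguity, convex order, Mallows model, permutation test, random permutation

## 1 Introduction and statement of results

Much is known about sums along a uniformly distributed permutation. Hoeffding (1951) proved their asymptotic normality, and Bolthausen (1984) found the rate. Dümbgen (1994, 1998) studied process-valued summands and compared the sums with symmetrized and decoupled versions. For later inequalities see Albert (2019), Han (2024) and Zou et al. (2026). These results rest on exchangeability, which in statistical terms is the null hypothesis. We show that a bounded reweighting of the permutation, which may move the mean by many standard deviations, has only a bounded effect on the fluctuations around the mean. The effect of a small reweighting is small, uniformly in $n$ and in the norm used to measure it.

Let $n\ge2$, and let $\Phi=(\phi_{ij})_{1\le i,j\le n}$ have independent, Bochner integrable entries in a separable Banach space $\mathbb B$. Put $S:=\sum_i\phi_{i\Pi(i)}$, where $\Pi$ is independent of $\Phi$. We call $e=(i,j)$ a *cell* and identify a permutation $\pi$ with the set $x$ of its cells $(i,\pi(i))$. Fix $d\ge2$. For a real function $a$ of one cell (the field) and a real function $b$ of $d$ cells (the interaction), let $\Pi$ have the distribution

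$$q_{a,b}(x)\ \propto\ e^{H(x)},\qquad H(x):=\sum_{e\in x}a(e)+n^{1-d}\sum_{e_1,\dots,e_d\in x}b(e_1,\dots,e_d).\tag{1}$$

No smoothness is required of $a$, $b$ or $\Phi$. Here are three instances.

Example 1 (Permutation tests under alternatives). Let $Y_1,\dots,Y_n$ be independent with Lebesgue densities $g\,e^{u_i}$, where $|u_i|\le K$. Given the order statistics, the rank vector has distribution $q_{a,0}$ with $a(i,j)=u_i(Y_{(j)})$. A permutation test takes its critical values from $q_{0,0}$, while its conditional power is governed by $q_{a,0}$. Distributions of the form $q_{a,0}$ also underlie the conditional permutation test of Berrett et al. (2020).

Example 2 (Models for rankings). The choice $a(i,j)=t\,u(i/n,j/n)$, $b=0$ gives the exponential families of Mukherjee (2016), including those based on Spearman's correlation and footrule. The choice $a=0$, $b((i,j),(k,l))=-t\,1\{i<k,\ j>l\}$ gives the Mallows model with parameter $e^{-t/n}$; see Starr (2009).

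Example 3 (Sampling with unequal probabilities). If $a(i,j)=1\{i\le m\}u_j$ and $b=0$, then $\{\Pi(1),\dots,\Pi(m)\}$ is a rejective sample of size $m$ with odds $e^{u_j}$.

Let $S'$ be defined like $S$, but with parameters $(a',b')$, and put

$$\varepsilon:=\|a-a'\|_\infty+\|b-b'\|_\infty .$$

Throughout, $\Psi:\mathbb B\to\mathbb R$ is an arbitrary continuous convex function. Our main result is the following comparison.

**Theorem 1.** *For $K\ge0$ and $d\ge2$ there are constants $\delta\in(0,1]$ and $C<\infty$, depending only on $K$ and $d$, with the following property. Suppose that*

$$\|a\|_\infty\le K\quad\text{and}\quad\|b\|_\infty\le\delta,\tag{2}$$

*and that $(a',b')$ satisfies (2) as well. Then there are versions of $S$ and $S'$ on one probability space such that*

$$S'-\mathbb ES'=(1+C\varepsilon)\,\mathbb E(S-\mathbb ES\mid S').$$

*In particular,*

$$\mathbb E\,\Psi(S'-\mathbb ES')\ \le\ \mathbb E\,\Psi\big((1+C\varepsilon)(S-\mathbb ES)\big).$$

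The roles of $S$ and $S'$ may be exchanged, so the comparison is two-sided. For product weights, that is $b=b'=0$, there is no smallness condition. Thus under (2) every upper or lower bound for $\mathbb E\,\Psi(S-\mathbb ES)$ in the uniform case carries over, with a constant factor in the argument of $\Psi$.

The known routes from the uniform case to other distributions give conclusions of a different kind. Le Cam's third lemma needs contiguity, which for a generic field means $\varepsilon=O(n^{-1/2})$. Hájek (1968) treats the unconditional distribution of real linear rank statistics under noncontiguous alternatives, assuming regular scores. Spectral gap estimates for inhomogeneous exchange dynamics, as in Caputo (2008), do not compare general convex functionals. The closest analogue of Theorem 1 is Gaussian: Hargé (2004) showed that log-concave reweighting followed by centering decreases a centered Gaussian vector in convex order. The recent comparisons of van Handel (2025) and Bednorz and Martynek (2026) hold up to a fixed factor, and their dominating vector is log-concave or built from independent variables. We know of no earlier two-sided convex comparison between uniform and weighted permutations, even up to a fixed factor.

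To state some consequences, let $S^o:=\sum_i\xi_i\phi_{i\Pi(i)}$ with a Rademacher sequence $\xi$ independent of $(\Phi,\Pi)$. Let $\widetilde S:=\sum_i\phi_{i\widetilde\Pi(i)}$, where $\Phi,\widetilde\Pi(1),\dots,\widetilde\Pi(n)$ are independent and $\widetilde\Pi(i)$ is distributed as $\Pi(i)$. Put $\Psi_{\rm s}(y):=(\Psi(y)+\Psi(-y))/2$. From now on $C$ denotes constants depending only on $K$ and $d$, not always the same.

**Corollary 1.** *Assume (2) for all parameters involved.*

**(a)** *Both $\mathbb E\,\Psi(CS^o)$ and $\mathbb E\,\Psi_{\rm s}(C(\widetilde S-\mathbb ES))$ are upper bounds for $\mathbb E\,\Psi(S-\mathbb ES)$.*

**(b)** *In the coupling of Theorem 1, $\operatorname{Var}\ell(S'-S)\le C\varepsilon\operatorname{Var}\ell(S)$ for all $\ell\in\mathbb B^*$ with $\operatorname{Var}\ell(S)<\infty$.*

**(c)** *Let $\Phi$ and the parameters depend on $n$, with $\mathbb B,K,d$ fixed and $\varepsilon_n\to0$. Suppose that $S_n-\mathbb ES_n$ converges in distribution and that $(\|S_n-\mathbb ES_n\|)_n$ is uniformly integrable. Then $S_n'-\mathbb ES_n'$ converges in distribution to the same limit.*

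In part (c) the limit need not be Gaussian, and $\varepsilon_n$ may tend to zero arbitrarily slowly.

The form of Theorem 1 cannot be improved in the following three respects.

* *The order $\varepsilon$ is optimal.* Taking $S=1\{\Pi(1)=1\}$ shows that the factor is at least $\mathbb P\{\Pi'(1)=1\}/\mathbb P\{\Pi(1)=1\}$. If $a'(1,1)=\varepsilon$ and all other parameters vanish, this ratio tends to $e^\varepsilon$ as $n\to\infty$.
* *The constant must depend on $K$.* Let $b=b'=0$. Let $a'$ vanish on the cells $(i,i)$ and $(i,i+1\bmod n)$ and equal $-K$ elsewhere. Obtain $a$ by subtracting $\varepsilon$ on the diagonal. As $K\to\infty$, the same ratio tends to $(1+e^{n\varepsilon})/2$.
* *Some restriction on $b$ is necessary.* Let $s_1,\dots,s_n$ be signs with sum zero, $\phi_{ij}=s_is_j$, $a=0$ and $b(e,e')=\phi_e\phi_{e'}$, so that $H=S^2/n$. Since $q_{0,0}\{S=n\}\ge2^{-n}$, we get $q_{0,b}\{|S|\le n/2\}\le(2e^{-3/4})^n\to0$. By symmetry $\mathbb ES=0$, so the variance has order $n^2$ instead of $n$.

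One direction of the comparison survives for interactions of any strength. Let $S_o$ be the sum for a uniformly distributed permutation.

**Theorem 2.** *For arbitrary $a$ and $b$,*

$$\mathbb E\,\Psi(S_o-\mathbb ES_o)\ \le\ \mathbb E\,\Psi\big(e^{8\|a\|_\infty+8d\|b\|_\infty}(S-\mathbb ES)\big).$$

The key to Theorem 1 is inequality (13) below, an approximate Gaussian integration by parts formula for convex functions of the permutation matrix. It also extends Hoeffding's central limit theorem to fixed, nonvanishing weights. Let $\mathcal N$ be the standard normal distribution function.

**Theorem 3.** *Assume (2). Let $\Phi\neq0$ be a deterministic real matrix with vanishing row and column sums, and put $\sigma_o^2:=\sum_{i,j}\phi_{ij}^2/(n-1)$. Then $\sigma^2:=\operatorname{Var}S$ satisfies $\sigma_o/C\le\sigma\le C\sigma_o$, and*

$$\sup_{z\in\mathbb R}\big|\mathbb P\{S-\mathbb ES\le\sigma z\}-\mathcal N(z)\big|\ \le\ C\max_{i,j}|\phi_{ij}|/\sigma_o .$$

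For the Mallows model, Theorems 1 and 3 cover only small $|t|$. We expect that they hold for every fixed $t$, but have not proved this.

## 2 Proofs

A *line* is a row or a column. A *matching* is a set of cells no two of which share a line, and it is identified with its 0–1 matrix. Let $X$ be the matrix of $\Pi$, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. A cell $e$ is *free* for a matching $M$ if it shares no line with a cell of $M$. In that case $Me:=M\cup\{e\}$. Conditioning on $M$ means conditioning on $\{M\subset X\}$, and we write $q(M):=\mathbb P\{M\subset X\}$ and $q(e\mid M):=\mathbb P(e\in X\mid M)$.

The letter $\tau$ always denotes a matching $\{(i,j),(k,l)\}$ of two cells. Put

$$\Delta_\tau:=1_{(i,l)}+1_{(k,j)}-1_{(i,j)}-1_{(k,l)} .$$

For a permutation $x\supset\tau$ let $x^\tau:=x+\Delta_\tau$ and $D_\tau F(x):=F(x^\tau)-F(x)$.

If $\|a\|_\infty\le K$ and $\|b\|_\infty\le1$, then $|D_\tau H|\le4K+4d$. Put $\theta:=e^{-4K-4d}$. Exchanging two columns shows that the conditional probabilities of two free cells in one row have a ratio between $\theta$ and $1/\theta$. Hence

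$$\frac{\theta}{n-|M|}\ \le\ q(e\mid M)\ \le\ \frac1{\theta(n-|M|)}\qquad\text{if $e$ is free for }M.\tag{3}$$

We need four lemmas. The first reduces everything to permutation matrices.

**Lemma 1.** *Let $X,X'$ have distributions of the form (1), and let $\lambda\ge1$. Suppose that $\mathbb Ef(X'-\mathbb EX')\le\mathbb Ef(\lambda(X-\mathbb EX))$ for all differentiable convex $f:\mathbb R^{n\times n}\to\mathbb R$. Then the corresponding sums have versions with $S'-\mathbb ES'=\lambda\,\mathbb E(S-\mathbb ES\mid S')$.*

**Proof.** By smoothing, the hypothesis holds for all convex $f$. Strassen's (1965) theorem states that integrable random vectors $U,V$ with $\mathbb Ef(U)\le\mathbb Ef(V)$ for all convex $f$ can be coupled so that $\mathbb E(V\mid U)=U$. With $m:=\mathbb EX$ and $m':=\mathbb EX'$ we obtain a coupling such that

$$\mathbb P(e\in X\mid X')=m_e+(X'_e-m'_e)/\lambda .$$

Since $X'_e=0$ with positive probability, $m_e\ge m'_e/\lambda$. Thus $r_e:=m_e+(1-m_e')/\lambda\ge1/\lambda$.

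Take two copies $\Phi',\Phi^*$ of $\Phi$ and Bernoulli variables $\zeta_e$ with means $1/(\lambda r_e)$, all independent of each other and of $(X,X')$. Let $\phi_e:=\phi'_e$ if $X'_e\zeta_e=1$, and $\phi_e:=\phi_e^*$ otherwise. This matrix has the correct distribution and is independent of $X$. For $S=\sum_{e\in X}\phi_e$, $S'=\sum_{e\in X'}\phi'_e$ and $\mu_e:=\mathbb E\phi_e$,

$$\mathbb E(S\mid X',\Phi')=\sum_e\mathbb P(e\in X\mid X')\mu_e+\frac1\lambda\sum_{e\in X'}(\phi'_e-\mu_e)=\mathbb ES+\frac{S'-\mathbb ES'}\lambda.\qquad\Box$$

For a differentiable convex function $f$ on $\mathbb R^{n\times n}$ define

$$B(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ \ge0,\qquad W:=\mathbb E\langle\nabla f(X),X-\mathbb EX\rangle .$$

The next lemma finds a uniformly distributed piece inside any Gibbs permutation. Its auxiliary marks are of the kind used by Edwards and Sokal (1988). Put $L:=2\|a\|_\infty+2d\|b\|_\infty$, and define $L'$ likewise from $(a',b')$.

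**Lemma 2.** *For arbitrary parameters one can construct $X\sim q_{a,b}$, $X'\sim q_{a',b'}$, a random matching $M\subset X$ and a $\sigma$-field $\mathcal H$ with these properties:*

**(i)** *$X\setminus M$ is $\mathcal H$-measurable. Given $\mathcal H$, $M$ is a uniformly distributed perfect matching of the remaining rows and columns.*

**(ii)** *$\mathbb P(G\subset M\mid X)\ge e^{-(L+2L')|G|}$ for all $G\subset X$.*

**(iii)** *$\mathbb E\sum_{\tau\subset M}B(X^\tau,X)\le n\,\mathbb E\langle\nabla f(X),X'-\mathbb EX'\rangle$ for all differentiable convex $f$.*

**Proof.** *First step: marks.* Adding $\|a\|_\infty$ to $a$ and $\|b\|_\infty$ to $b$ does not change (1) and makes both functions nonnegative. Do so, keeping the value of $L$. Given $X=x$, attach independent Poisson numbers of marks to the cells $e\in x$ and to the tuples $(e_1,\dots,e_d)\in x^d$, with means $a(e)$ and $n^{1-d}b(e_1,\dots,e_d)$. Call a cell of $x$, and its two lines, *loose* if the cell is unmarked and occurs in no marked tuple.

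The Poisson means add up to $H(x)$. So the factor $e^{H(x)}$ cancels in the joint probability of $x$ and the marks. Hence, given the marks, the loose cells form a uniformly distributed perfect matching of the loose lines. The means involving any one cell add up to at most $L$. Thus, given $X$, any $s$ prescribed lines are all loose with probability at least $e^{-sL}$.

Generate $X$ with its marks. Independently generate only the marks of $X'$, and let $Q$ be the $r\times r$ board formed by their loose lines. Let $M$ consist of the loose cells of $X$ that lie in $Q$. Let $\mathcal H$ be generated by both systems of marks and by $X\setminus M$. Then (i) and (ii) hold.

*Second step: an identity.* Let $k:=|M|$ and $U:=\mathbb E(M\mid\mathcal H)$. The matrix $U$ equals $1/k$ on the $k\times k$ board $Q_o\subset Q$ spanned by $M$, and vanishes elsewhere. Put

$$\omega:=k\,\mathbb E\big(\langle\nabla f(X),M-U\rangle\mid\mathcal H\big).$$

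Let $\varsigma$ be a random permutation of the rows of $M$ which, given $\mathcal H$, is independent of $M$ and sends any row to any other row with the same probability $t$. Then $\mathbb E(\varsigma X-X\mid\mathcal H,M)=-kt(M-U)$. Moreover, $\varsigma X$ and $X$ have the same distribution given $\mathcal H$. Therefore

$$\mathbb E\big(B(\varsigma X,X)\mid\mathcal H\big)=t\,\omega.\tag{4}$$

Taking a random transposition gives

$$\omega=\mathbb E\Big(\sum_{\tau\subset M}B(X^\tau,X)\ \Big|\ \mathcal H\Big)\ge0.\tag{5}$$

For $k\le1$ both sides of (5) vanish.

*Third step: completing $X'$.* For fixed boards $Q_o\subset Q$, consider the following experiment. Draw a uniform perfect matching $P$ of $Q$, and extend $P\cap Q_o$ uniformly at random to a perfect matching $P_o$ of $Q_o$. By symmetry $P_o$ is uniform. Also by symmetry, $\mathbb E(P\mid P_o)$ equals $\mathbb E|P\cap Q_o|/k=k/r$ on $P_o$, zero on $Q_o\setminus P_o$, and $1/r$ on $Q\setminus Q_o$. That is,

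$$\mathbb E(P\mid P_o)-\mathbb EP=(k/r)(P_o-U).$$

Given $(\mathcal H,M)$, draw the loose part of $X'$ from the conditional distribution of $P$ given $P_o=M$. By (i) it is uniform given $\mathcal H$, so $X'\sim q_{a',b'}$. Furthermore, with $0/0:=0$,

$$\mathbb E(X'\mid\mathcal H,M)=\mathbb E(X'\mid\text{marks of }X')+(k/r)(M-U).$$

The first term on the right is independent of $X$. Hence $\mathbb E\langle\nabla f(X),X'-\mathbb EX'\rangle=\mathbb E(\omega/r)\ge\mathbb E\,\omega/n$, and (iii) follows from (5). $\Box$

For a set $I$ of rows let $\beta(x,I)$ be the maximum of $B(y,y')$ over all permutations $y,y'$ that agree with $x$ outside the rows $I$. This quantity is nondecreasing in $I$.

**Lemma 3.** *Let $\|a\|_\infty\le K$ and $\|b\|_\infty\le1$. Let $I$ be the set of five rows drawn uniformly with replacement, independently of $X$. Then*

$$\bar\beta:=\mathbb E\,\beta(X,I)\ \le\ CW/n .$$

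**Proof.** Apply Lemma 2 with $(a',b')=(a,b)$, taking $I$ independent of that construction. By convexity, $\mathbb E\langle\nabla f(X),X'-X\rangle\le\mathbb Ef(X')-\mathbb Ef(X)=0$. So (iii) and (5) give $\mathbb E\,\omega\le nW$.

Let $E$ be the event that all rows in $I$ are rows of $M$. On $E$ let $\varsigma$ be a uniform permutation of $I$, and otherwise let it be the identity. Two given rows both belong to $I$ with probability at most $20/n^2$. Thus (4) yields $\mathbb E\,B(\varsigma X,X)\le20W/n$.

On $E$, condition on $\mathcal H$, on $I$, and on $X$ outside $I$. Then $X$ and $\varsigma X$ are independent and uniform on the at most $120$ permutations that define $\beta(X,I)$. Together with (ii) this gives

$$\mathbb E\,B(\varsigma X,X)\ \ge\ 120^{-2}\,\mathbb E\,1_E\,\beta(X,I)\ \ge\ 120^{-2}e^{-15L}\bar\beta.\qquad\Box$$

The last lemma expresses covariances through the differences $D_\tau$, with coefficients regular enough for the lemma to be applied to them again. For a function $g$ of one cell and an integer $k\ge1$ put

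$$|g|_k:=\max\Big\{\max_x\sum_{e\in x}|g(e)|,\ \ \frac{\theta n}{4k}\max_e|g(e)|\Big\},$$

where $x$ runs through all permutations. This norm is monotone in $|g|$, and the constant function $1/n$ has norm one. By Birkhoff's theorem,

$$|\langle g,P\rangle|\le|g|_k\qquad\text{for doubly stochastic }P.\tag{6}$$

For an array $c(e_1,\dots,e_r)$ define the number $N(c)$ by applying $|\cdot|_r$ in the variable $e_r$, then $|\cdot|_{r-1}$ in the variable $e_{r-1}$, and so on. For $r=0$ let $N(c):=|c|$. Suppose that $c$ is multiplied by a factor $g(e_{r+1})$ which may depend on $e_1,\dots,e_r$ but always satisfies $|g|_{r+1}\le t$. Then $N$ is multiplied by at most $t$.

A *series* is a sequence $p=(p_r)_{r\ge0}$ of arrays, where $p_r$ has $r$ variables. With $\eta:=\theta^2$ and $z_\nu:=1+\nu\eta^2/2$ for $\nu=0,1,2$, we define its values and norms by

$$p(x):=\sum_r\ \sum_{e_1,\dots,e_r\in x}p_r(e_1,\dots,e_r),\qquad\|p\|_{(\nu)}:=\sum_rz_\nu^r\,N(p_r).$$

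Then $|p(x)|\le\|p\|_{(0)}\le\|p\|_{(1)}\le\|p\|_{(2)}$. Inside expectations, functions are evaluated at $X$.

**Lemma 4.** *There is a $\delta=\delta(K,d)\in(0,1]$ such that the following holds under (2). Let $G$ be a matching with $|G|\le2$, let $\nu\in\{1,2\}$, and let $\|p\|_{(\nu)}<\infty$. Then there are series $p^\tau$ with $\|p^\tau\|_{(\nu-1)}\le Cn^{-2}\|p\|_{(\nu)}$ such that*

$$\operatorname{Cov}(F,p\mid G)=\mathbb E\Big(\sum_{\tau\subset X}p^\tau\,D_\tau F\ \Big|\ G\Big)$$

*for all real functions $F$ on the permutations.*

**Proof.** *First step: one cell, no interaction.* This step is a coupling of Doeblin's type along an alternating path. Let $q_o:=q_{a,0}$, and write $F[M]$ for the conditional expectation of $F$ given $M$ under $q_o$. Let $e=(i,j)$ be free for $M$, and let $\alpha$ be a probability vector on the free cells of one of the two lines through $e$. Define

$$R(M,e,\alpha):=F[Me]-\sum_{\tilde e}\alpha(\tilde e)F[M\tilde e].$$

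Suppose the line is row $i$; columns are treated symmetrically. For a cell $e'=(k,l)$ that is free for $Me$ put

$$\alpha_l(e'):=q_o\big((k,j)\mid M(i,l)\big),\qquad\rho(e'):=\alpha_l(e')/q_o(e'\mid Me).$$

Then $\alpha_l$ is a probability vector on the cells of column $l$ that are free for $Me$. By (3), $\eta\le\rho\le1/\eta$.

The matchings $M(i,l)(k,j)$ and $Mee'$ occupy the same lines. As $q_o$ has product weights, the remaining cells have the same conditional distribution given either of them. Hence, summing over the free cells $e'$ of column $l$,

$$F[Me]-F[M(i,l)]=\sum_{e'}\big(q_o(e'\mid Me)-\alpha_l(e')\big)F[Mee']-\sum_{e'}\alpha_l(e')\,(D_{\{e,e'\}}F)[Mee'] .$$

Both weight vectors have sum one, so the first sum equals

$$\sum_{e'}\big(q_o(e'\mid Me)-\eta\,\alpha_l(e')\big)R(Me,e',\alpha_l).$$

Multiplying by $\alpha(i,l)$ and summing over $l\ne j$ gives

$$R(M,e,\alpha)=\sum_{e'}q_o(e'\mid Me)\Big\{g(e')\,R(Me,e',\alpha_l)+g^*(e')\,(D_{\{e,e'\}}F)[Mee']\Big\}.\tag{7}$$

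Here $e'=(k,l)$ runs through all cells free for $Me$, and

$$g(e'):=\alpha(i,l)\big(1-\eta\rho(e')\big),\qquad g^*(e'):=-\alpha(i,l)\rho(e').$$

We extend $g$ and $g^*$ by zero to the other cells.

Start with $\alpha=q_o(\cdot\mid M)$ on the row of $e$, so that $R(M,e,\alpha)=F[Me]-F[M]$. Iterate (7) until no free cell is left. With $e'_0:=e$ this yields

$$F[Me]-F[M]=\sum_{s\ge1}\Big(\sum_{e'_1,\dots,e'_s\in X}g_1(e'_1)\cdots g_{s-1}(e'_{s-1})\,g_s^*(e'_s)\,D_{\{e'_{s-1},e'_s\}}F\Big)[Me],\tag{8}$$

where each factor depends on $M$, $e$ and the preceding cells.

In every application of (7) we have $\max\alpha\le1/(\theta(n-|M|))$ for the current matching $M$, by (3). If $u\ge\max(1,|M|)$, then $n\le2u(n-|M|)$, and so $\theta n\max\alpha/(4u)\le1/2$. Also $0\le1-\eta\rho\le1-\eta^2$, and a permutation has one cell in each line. It follows that

$$|g|_u\le1-\eta^2\quad\text{and}\quad|g^*|_u\le1/\eta\qquad\text{if }u\ge\max(1,|M|).\tag{9}$$

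*Second step: a series, no interaction.* Put $z:=z_\nu$ and $\|\cdot\|:=\|\cdot\|_{(\nu)}$. Note that $1<z\le2$ and $z(1-\eta^2)<1$. By a *flow* $\mathcal C$ we mean a countable family of arrays $c$. Each has some number $r$ of variables and two distinguished positions $u<v$, and it vanishes unless $\{e_u,e_v\}$ is a matching of two cells. Put

$$\mathcal CF(x):=\sum_{c}\ \sum_{e_1,\dots,e_r\in x}c(e_1,\dots,e_r)\,D_{\{e_u,e_v\}}F(x),\qquad\|\mathcal C\|:=\sum_cz^rN(c).$$

Let $\mathbb P_o$ and $\mathbb E_o$ refer to $q_o(\cdot\mid G)$. We claim that there is a flow with

$$\mathbb E_o(Fp)-\mathbb E_oF\;\mathbb E_op=\mathbb E_o\,\mathcal CF\quad\text{for all }F,\qquad\|\mathcal C\|\le C_o\|p\|,\tag{10}$$

where $C_o$ depends only on $\theta$.

Write $M_u:=G\cup\{e_1,\dots,e_u\}$. Tuples for which this is not a matching contribute nothing and are omitted. For $u\le r$ let

$$p_{r,u}(e_1,\dots,e_u):=\sum_{e_{u+1},\dots,e_r}p_r(e_1,\dots,e_r)\,\mathbb P_o(M_r\subset X\mid M_u).$$

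The matrices $q_o(\cdot\mid M)$ are doubly stochastic, so repeated use of (6) gives $N(p_{r,u})\le N(p_r)$. The covariance of $F$ and $1\{M_r\subset X\}$ is $\mathbb P_o\{M_r\subset X\}(F[M_r]-F[M_0])$. By telescoping, the left side of the identity in (10) equals

$$\sum_r\sum_{u=1}^r\ \sum_{e_1,\dots,e_u}\mathbb P_o\{M_u\subset X\}\,p_{r,u}(e_1,\dots,e_u)\,\big(F[M_u]-F[M_{u-1}]\big).$$

Terms with $e_u\in M_{u-1}$ vanish. In the others insert (8), appending the variables $e'_1,\dots,e'_s$. Since $|G|\le2$, (9) applies at the position of each appended variable. For every triple $(r,u,s)$ we get an array with $u+s$ variables whose norm $N$ is at most $\eta^{-1}(1-\eta^2)^{s-1}N(p_r)$. Now $\sum_{u\le r}z^u\le z^{r+1}/(z-1)$ and $\sum_sz^s(1-\eta^2)^{s-1}<\infty$. This proves (10).

*Third step: the interaction.* We use an iteration of Kirkwood–Salsburg type; compare Ruelle (1969). Regard

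$$H_1(x):=n^{1-d}\sum_{e_1,\dots,e_d}b(e_1,\dots,e_d)\,x_{e_1}\cdots x_{e_d}$$

as a polynomial in the matrix $x$. Then $H_1(x+\Delta_\tau)-H_1(x)$ is a series of degree less than $d$, whose coefficients of degree $s$ are bounded by $\binom ds4^{d-s}\delta n^{-s}$. Expanding the exponential shows that $V_\tau:=\exp(D_\tau H_1)-1$ is a series with

$$|(V_\tau)_s|\le t_sn^{-s},\qquad\sum_s2^st_s\le\exp(6^d\delta)-1,\tag{11}$$

where the numbers $t_s$ do not depend on $\tau$. Choose $\delta$ so that the last bound is at most $\min\{1,1/(2C_o)\}$.

Let $\mathbb E(F\mid G)=0$, which is no restriction. Apply (10) to $Fe^{H_1}$, divide by $\mathbb E_oe^{H_1}$, and use

$$e^{-H_1}D_\tau(Fe^{H_1})=(1+V_\tau)D_\tau F+V_\tau F .$$

Appending the variables of $V_\tau$ to each array of $\mathcal C$, we obtain a flow $\mathcal C'$ and a series $p'$ such that

$$\mathbb E(Fp\mid G)=\mathbb E(\mathcal C'F\mid G)+\mathbb E(Fp'\mid G),\qquad\|\mathcal C'\|\le2C_o\|p\|,\qquad\|p'\|\le\|p\|/2 .$$

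Iteration gives a flow $\mathcal C''$ with $\operatorname{Cov}(F,p\mid G)=\mathbb E(\mathcal C''F\mid G)$ and $\|\mathcal C''\|\le4C_o\|p\|$.

*Fourth step: collecting terms.* Fix $\tau$. In each array $c$ of $\mathcal C''$ substitute the cells of $\tau$, in both orders, for the two distinguished variables. In their positions keep two dummy variables, each with the constant factor $1/n$. The resulting arrays add up to a series $p^\tau$, and $\mathcal C''F(x)=\sum_{\tau\subset x}p^\tau(x)D_\tau F(x)$.

By the second term in the definition of $|\cdot|_k$, each new array has norm at most $(4r/(\theta n))^2N(c)$. As $r^2z_{\nu-1}^r\le Cz_\nu^r$, the asserted bound follows. $\Box$

**Proof of Theorem 1.** Take $\delta$ from Lemma 4.

*First step: conditional means.* For a matching $G$ with $|G|\le2$ put

$$\mathcal D(F\mid G):=\mathbb E\Big(n^{-2}\sum_{\tau\subset X}|D_\tau F|+n^{-1}\sum_{\tau\subset X,\ \tau\cap G\ne\emptyset}|D_\tau F|\ \Big|\ G\Big).$$

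Lemma 4 with $\nu=1$ gives the first of the two inequalities

$$\begin{aligned}|\operatorname{Cov}(F,p\mid G)|&\le C\|p\|_{(1)}\,\mathcal D(F\mid G),\\ |\mathbb E(F\mid Ge)-\mathbb E(F\mid G)|&\le C\,\mathcal D(F\mid Ge).\end{aligned}\tag{12}$$

In the second one, $|G|\le1$ and $e$ is free for $G$. To prove it, note that each permutation containing $G$ but not $e$ is uniquely of the form $x^\tau$ with $Ge\subset x$ and $e\in\tau\subset x\setminus G$. With sums over these $\tau$, therefore,

$$\mathbb E(F\mid G)=\mathbb E(wF\mid Ge)+q(e\mid G)\,\mathbb E\Big(\sum_\tau\exp(D_\tau H)\,D_\tau F\ \Big|\ Ge\Big),$$

where $w:=q(e\mid G)\big(1+\sum_\tau\exp(D_\tau H)\big)$. Taking $F=1$ shows that $\mathbb E(w\mid Ge)=1$. We have $q(e\mid G)\le C/n$ and $\exp(D_\tau H)=\exp(\langle a,\Delta_\tau\rangle)(1+V_\tau)$. Thus (11) shows that $w$ is a series with $\|w\|_{(1)}\le C$. The second inequality in (12) now follows from the first.

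*Second step: integration by parts.* We claim that for every differentiable convex $f$ and every series $p$ with $\|p\|_{(2)}<\infty$,

$$\Big|\operatorname{Cov}\big(f(X),p(X)\big)-\big\langle\mathbb E\nabla f(X),\operatorname{Cov}(X,p(X))\big\rangle\Big|\ \le\ \frac Cn\,\|p\|_{(2)}\;\mathbb E\langle\nabla f(X),X-\mathbb EX\rangle.\tag{13}$$

Subtracting a linear function from $f$ changes neither side. So assume that $\mathbb E\nabla f(X)=0$, and also that $\|p\|_{(2)}=1$. For a matching $G$ of two cells let $F_G(x):=\langle\nabla f(x),\Delta_G\rangle$, so that $\mathbb EF_G=0$. Lemma 4 with $\nu=2$ and no conditioning gives

$$\operatorname{Cov}(f,p)=\mathbb E\sum_{\tau\subset X}p^\tau\,B(X^\tau,X)+\sum_{|G|=2}q(G)\,\mathbb E(p^GF_G\mid G),\tag{14}$$

with $\|p^\tau\|_{(1)}\le Cn^{-2}$. The first term is at most $C\bar\beta$ in absolute value.

For $G=\{e,e'\}$ write

$$\mathbb E(p^GF_G\mid G)=\operatorname{Cov}(F_G,p^G\mid G)+\mathbb E(p^G\mid G)\,\big(\mathbb E(F_G\mid G)-\mathbb EF_G\big).$$

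Apply (12), removing the cells of $G$ from the conditioning one at a time. This yields

$$|\mathbb E(p^GF_G\mid G)|\le Cn^{-2}\big(\mathcal D(F_G\mid G)+\mathcal D(F_G\mid\{e\})\big).\tag{15}$$

Convexity now controls the mixed differences $D_\tau F_G$. Let $\tau\subset x$. Suppose that $I$ contains the rows of $\tau$, the rows of $G$, and the rows which $x$ matches to the columns of $G$. Then some permutation $y\supset G$ agrees with $x$ outside $I$, and so does $y':=y+\Delta_G$. By the definition of $B$,

$$D_\tau F_G(x)=B(y',x)-B(y,x)-B(y',x^\tau)+B(y,x^\tau).$$

Since $B\ge0$, it follows that

$$|D_\tau F_G(x)|\le2\beta(x,I).\tag{16}$$

By (3), $q(\{e,e'\})\le Cq(\{e\})/n$. Thus (15) bounds the absolute value of the second term in (14) by $C$ times the expectation of

$$\begin{aligned}&n^{-4}\sum_{G\subset X}\ \sum_{\tau\subset X}|D_\tau F_G|\ +\ n^{-3}\sum_{G\subset X}\ \sum_{\tau\subset X,\ \tau\cap G\neq\emptyset}|D_\tau F_G|\\ &\quad+\ n^{-5}\sum_{e\in X}\sum_{e'}\sum_{\tau\subset X}|D_\tau F_{\{e,e'\}}|\ +\ n^{-4}\sum_{e\in X}\sum_{e'}\ \sum_{\tau\subset X,\ \tau\ni e}|D_\tau F_{\{e,e'\}}| .\end{aligned}$$

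Here $|G|=2$, and $e'$ runs through all cells free for $\{e\}$.

A cell of $X$ is specified by its row. An arbitrary cell $e'$ is specified by its row and the row which $X$ matches to its column. So the four sums are indexed by $4$, $3$, $5$ and $4$ rows, respectively, and these numbers agree with the powers of $1/n$. By (16), each summand is at most $2\beta(X,\cdot)$ evaluated at the set of indexing rows. Hence the expectation is at most $C\bar\beta$. Lemma 3 completes the proof of (13).

*Third step: interpolation.* For $s\in[0,1]$ let $\mathbb E_s$ refer to the parameters $(1-s)(a,b)+s(a',b')$, which satisfy (2). Put $m_s:=\mathbb E_sX$. The difference $p:=H'-H$ of the two Hamiltonians is a series with $\|p\|_{(2)}\le2^dn\varepsilon$. For fixed $F$ we have $\frac{d}{ds}\mathbb E_sF=\operatorname{Cov}_s(F,p)$.

Let $C_1$ be $2^d$ times the constant in (13). For a differentiable convex $f$ define

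$$f_s(x):=f\big(e^{C_1\varepsilon(1-s)}(x-m_s)\big).$$

Then (13), applied to $f_s$, gives

$$\frac d{ds}\mathbb E_sf_s(X)=\operatorname{Cov}_s(f_s,p)-\big\langle\mathbb E_s\nabla f_s,\operatorname{Cov}_s(X,p)\big\rangle-C_1\varepsilon\,\mathbb E_s\langle\nabla f_s,X-m_s\rangle\ \le\ 0 .$$

Therefore $\mathbb Ef(X'-\mathbb EX')\le\mathbb Ef(\lambda(X-\mathbb EX))$ for $\lambda=e^{C_1\varepsilon}$. The right side is nondecreasing in $\lambda\ge0$, and $e^{C_1\varepsilon}\le1+C\varepsilon$ because $\varepsilon\le2K+2$. Lemma 1 and Jensen's inequality finish the proof. $\Box$

**Proof of Corollary 1.** For part (a), let $S_o^o$ and $\widetilde S_o$ be the symmetrized and decoupled sums in the uniform case. Dümbgen (1998, Theorems 1 and 2) proved that

$$\mathbb E\,\Psi(S_o-\mathbb ES_o)\le\min\big\{\mathbb E\,\Psi(\kappa S_o^o),\ \mathbb E\,\Psi_{\rm s}(\gamma(\widetilde S_o-\mathbb ES_o))\big\}$$

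with $\kappa\le8$ and $\gamma\le16/(1-e^{-1})$. His results apply because $\Psi$ is a countable supremum of continuous affine functions. By Theorem 1 it remains to compare $S_o^o$ with $S^o$, and $\widetilde S_o$ with $\widetilde S$.

The first comparison is Theorem 1 for the entries $\xi_{ij}\phi_{ij}$ with independent random signs $\xi_{ij}$. For the second, (3) gives $\mathbb P\{\Pi(i)=j\}\ge\theta/n$. So, independently for each $i$, the $i$th summand of $\widetilde S$ can be taken equal to that of $\widetilde S_o$ with probability $\theta$, and drawn independently from a residual distribution otherwise. Then $\mathbb E(\widetilde S-\mathbb ES\mid\widetilde S_o)=\theta(\widetilde S_o-\mathbb ES_o)$, and Jensen's inequality applies.

For part (b), put $\lambda:=1+C\varepsilon$, and let $v$ and $v'$ be the variances of $\ell(S)$ and $\ell(S')$. By Theorem 1 their covariance is $v'/\lambda$, while $v\le\lambda^2v'$ and $v'\le\lambda^2v$. Hence

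$$\operatorname{Var}\ell(S'-S)=v+v'-2v'/\lambda\ \le\ \lambda^2(\lambda^2+1-2/\lambda)\,v\ \le\ C\varepsilon v .$$

For part (c), let $Z_n$ and $Z_n'$ be the centered sums, let $Z$ be the limit of $Z_n$, and put $\lambda_n:=1+C\varepsilon_n$. The sequence $(\lambda_nZ_n)$ is tight and uniformly integrable. So for every $t>0$ there is a compact convex set $A\ni0$ with $\sup_n\mathbb E\operatorname{dist}(\lambda_nZ_n,A)\le t$. Theorem 1 gives the same bound for $Z_n'$, which implies that $(Z'_n)$ is tight. The functions $\Psi(y)=(\|y\|-r)^+$ show that $(Z_n')$ is uniformly integrable.

Let $Z'$ be the limit in distribution of a subsequence. Applying Theorem 1 in both directions gives

$$\mathbb E(\ell(Z')-r)^+=\mathbb E(\ell(Z)-r)^+\qquad\text{for all }\ell\in\mathbb B^*,\ r\in\mathbb R .$$

Thus $\ell(Z')$ and $\ell(Z)$ have the same distribution for all $\ell$, and so do $Z'$ and $Z$. $\Box$

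**Proof of Theorem 2.** Apply Lemma 2 with a uniformly distributed $X$ and with $X'\sim q_{a,b}$. Put $\lambda:=\exp(8\|a\|_\infty+8d\|b\|_\infty)$. By (ii), $\mathbb P(\tau\subset M\mid X)\ge1/\lambda$ for $\tau\subset X$. The calculation leading to (5), carried out for the whole permutation, gives $\mathbb E\sum_{\tau\subset X}B(X^\tau,X)=nW$. Hence (iii) yields

$$\mathbb E\big\langle\nabla f(X),\ \lambda(X'-\mathbb EX')-(X-\mathbb EX)\big\rangle\ \ge\ 0 .$$

By convexity, $\mathbb Ef(X)\le\mathbb Ef\big(\mathbb EX+\lambda(X'-\mathbb EX')\big)$. As $f$ is arbitrary, Lemma 1 applies with the roles of $X$ and $X'$ exchanged. $\Box$

**Proof of Theorem 3.** Since $\operatorname{Var}S_o=\sigma_o^2$ (Hoeffding 1951), the bounds for $\sigma$ follow from Theorem 1. Let $Z:=(S-\mathbb ES)/\sigma$, and let $g$ be a differentiable convex function on $\mathbb R$ with $|g'|\le2$. Apply (13) with $p(x)=\langle\Phi,x\rangle/\sigma$ and $f(x)=g(p(x)-\mathbb Ep)$. As $\|p\|_{(2)}\le2n\max|\phi_{ij}|/\sigma$ and $\mathbb EZg'(Z)\le2$, we get

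$$|\mathbb E(Zg(Z)-g'(Z))|\ \le\ C\max_{i,j}|\phi_{ij}|/\sigma.\tag{17}$$

Let $z$ be different from the finitely many values of $Z$. Let $g_z$ be the bounded solution of Stein's equation

$$g_z'(y)-yg_z(y)=1\{y\le z\}-\mathcal N(z).$$

The function $y\mapsto yg_z(y)$ is continuous, increasing and bounded by one in absolute value (Chen et al. 2011, Lemma 2.3). Thus $g_z=g_1-g_2$, where $g_2(y):=(y-z)^+$ and $g_1$ is differentiable and convex with $|g_1'|\le2$. Smoothing $g_2$ near $z$ changes neither $g_2(Z)$ nor $g_2'(Z)$, so (17) holds for both functions. Subtracting gives the asserted bound at $z$. The remaining values of $z$ follow by right continuity. $\Box$
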